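# Dynamic Spectrum Management: Strong Duality or Hardness for Every Class Closed Under User Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ users share $N$ tones, treat interference as noise, and maximize a weighted arithmetic, geometric or harmonic mean of their rates. This problem is NP-hard in general and tractable in scattered special cases. We show that one duality gap marks the boundary. In our dual, every receiver charges every interferer a nonlinear tariff on each tone. The dual value always has a fully polynomial time approximation scheme (FPTAS).

Now take any class of networks closed under user splitting, which replaces each user by copies that emit and receive the same total crosstalk. If the gap is zero throughout the class, the optimal value has an FPTAS. If even one network in the class has a positive gap, there is no FPTAS, provided that Min-UnCut has no constant-factor approximation. By a 2026 preprint, this proviso follows from P ≠ NP. The same argument gives a dichotomy for sums of Lipschitz functions of continuous variables, a counterpart of the finite-domain theorem of Thapper and Živný.

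**Keywords:** Spectrum management, complexity dichotomy, duality, interference pricing

## I. Introduction

When wireless links or DSL lines share a band, the power spectrum chosen by one of them affects the rates of all the others. Choosing these spectra jointly is a nonconvex problem. A system designer therefore needs to know which assumptions on the channel make it solvable.

Luo and Zhang [1] studied this problem from two sides. They proved NP-hardness for the standard utilities and identified convex cases. Building on Yu and Lui [2], they also proved that the Lagrangian dual which separates the tones has no gap in the continuous limit. Later work settled two-tone cases left open in [1] (see [3], [4]), estimated the gap for finitely many tones [5], [6], and examined further tractable cases (see [7]–[9]). The complexity results proceed case by case, and the duality results do not explain them. Indeed, evaluating the dual of [1] requires solving a $K$-user problem on each tone, which is itself NP-hard.

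In this paper we connect the two sides through a dual that separates the *users*. It is a nonlinear form of interference pricing [10], and it can always be approximated efficiently. Our main result is a converse. From any single network on which this dual has a gap, however small, splitting the users produces a family of networks with no FPTAS, under the hypothesis on Min-UnCut stated in Section II.

Splitting preserves noise levels, power budgets, each user's total incoming and outgoing crosstalk, and the spectral radius of the crosstalk on every tone. Hence any tractability condition phrased in such terms, whether known or yet to be found, forces a zero gap. One linear program then handles all of these cases. The result covers the sum-rate, proportional fairness and harmonic-rate utilities, with any finite number of tones.

The closest earlier theorem is that of Thapper and Živný [11], which builds on [12]. For cost functions on a *finite* domain, either the basic linear programming relaxation is exact or the problem is NP-hard. Our dual corresponds to that relaxation. For infinite domains we know of sufficient conditions for exactness [13], but of no such dichotomy. Discretizing the powers does not bridge the difference, since even a convex problem can become hard on a grid. Moreover, a user has only one rate, so cost functions cannot be combined freely as in [11]. Raghavendra [14] converts semidefinite gaps into hardness under the Unique Games Conjecture, again on finite domains. The easy direction, from prices to algorithms, is the theme of [15].

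Several borrowed ideas enter the proofs: graph covers as a description of local relaxations [16], symmetry gaps [17], the barycenter iteration of [18], and topological obstructions to coloring [19]. The last of these is also used for a finite dichotomy in [20]. Our contribution consists of three steps:

1. Every duality gap is witnessed by a double cover.
2. Every such witness encodes Min-UnCut, even if its optimal set is a continuum.
3. This encoding can be realized by rerouting small amounts of crosstalk.

## II. Problem Formulation

A *network* $\mathcal N$ has $K$ users and $N$ tones. Its data are positive rational weights $w_k$, noise powers $\sigma_k^n$, budgets $P_k$ and masks $B_k^n$, together with rational crosstalk coefficients $\alpha_{kj}^n\ge0$. We set $\alpha_{kk}^n=0$ and $w=\sum_kw_k$. User $k$ chooses its spectrum from

$$\mathcal S_k=\Big\{s\in\mathbb R^N:\ 0\le s^n\le B_k^n,\ \ \frac1N\sum_ns^n\le P_k\Big\}.$$

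The masks are inactive when $B_k^n=NP_k$, which is the setting of [1]. Under interference $I\in\mathbb R_+^N$, the rate of user $k$ is

$$u_k(s,I)=\frac1N\sum_{n=1}^N\ln\Big(1+\frac{s^n}{\sigma_k^n+I^n}\Big).$$

The *social optimum* is

$$\mathrm{OPT}(\mathcal N)=\max_{s_k\in\mathcal S_k}\ U^{-1}\Big(\frac1w\sum_kw_kU\big(u_k(s_k,I_k)\big)\Big),\qquad I_k^n=\sum_j\alpha_{kj}^ns_j^n .$$

Through most of the paper, $U$ is any one of the following:

i) Sum-rate utility $H_1$: $U(u)=u$;

ii) Proportional fairness utility $H_2$: $U(u)=\ln u$;

iii) Harmonic-rate utility $H_3$: $U(u)=-1/u$.

In the last two cases $U(0)=-\infty$. In all three,

$$U(\theta u)=c_\theta U(u)+d_\theta ,\tag{1}$$

where $c_\theta>0$, and both $c_\theta-1$ and $d_\theta$ are $O(|\theta-1|)$ near $\theta=1$. Multiplying all of a user's signal-to-interference-plus-noise ratios (SINRs) by $\theta$ multiplies its rate by a factor between $\theta$ and $1$.

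An FPTAS estimates a value within a factor $1\pm\epsilon$ in time polynomial in the input length and $1/\epsilon$.

*Lemma 1:* For fixed $s\ne0$, the function $U(u_k(s,I))$ is convex in $I$.

*Proof.* For $p>0$, the function

$$\frac{p}{\ln(1+p/z)}=\int_0^1(z+p)^tz^{1-t}\,dt$$

is concave in $z>0$. The harmonic mean is concave and increasing in its arguments. Applying it over the tones with $s^n>0$ shows that $1/u_k$ is concave in $I$. Finally, $U(1/t)$ is convex and nonincreasing in $t$. ■

**The tariff dual**

A *local view* of user $k$ consists of its own spectrum $s\in\mathcal S_k$ and a number $y_j^n\in[0,B_j^n]$ for each $j\ne k$ and each $n$. Let $v_k(s,y)$ denote $w_kU(u_k(s,I))$ with $I^n=\sum_j\alpha_{kj}^ny_j^n$. A *tariff* is a bounded function $\lambda_{kj}^n:[0,B_j^n]\to\mathbb R$, paid by user $j$ to user $k$. Define

$$L(\lambda)=\sum_k\ \sup_{(s,y)}\Big[v_k(s,y)+\sum_{j\ne k,\,n}\lambda_{kj}^n(y_j^n)-\sum_{i\ne k,\,n}\lambda_{ik}^n(s^n)\Big],\tag{2}$$

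$$\mathrm{DUAL}(\mathcal N)=U^{-1}\Big(\inf_\lambda L(\lambda)/w\Big).$$

A *consistent family* gives each user $k$ a finitely supported distribution $\nu_k$ on its local views, such that $y_j^n$ has the same law under $\nu_k$ as $s^n$ has under $\nu_j$. Its value is $U^{-1}(\sum_k\mathbb E_{\nu_k}v_k/w)$. The tariffs cancel in expectation, so this value is at most $\mathrm{DUAL}$. In particular $\mathrm{OPT}\le\mathrm{DUAL}$. The *gap* of a network always means $\mathrm{DUAL}-\mathrm{OPT}$.

**User splitting**

*Definition:* A *splitting* of $\mathcal N$ of order $M$ has users $(k,v)$ with $1\le v\le M$. User $(k,v)$ has the weight, noise, budget and masks of user $k$. The crosstalk coefficients are

$$\alpha^n_{(k,v),(j,v')}=\alpha_{kj}^n\,W_{kj}^n(v,v'),$$

where each $W_{kj}^n$ is a rational doubly stochastic matrix. If all of these are permutation matrices, the splitting is an *$M$-lift*.

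A splitting of a splitting is again a splitting. Giving all copies of a user the same spectrum shows that splitting never lowers $\mathrm{OPT}$.

Classes defined by the number of tones, by the users' individual parameters, by row or column sums of each tone's crosstalk matrix, or by its spectral radius are closed under splitting. Classes defined by a bound on $K$, by geometry, or by flatness across several tones generally are not.

**The hardness hypothesis**

For a graph $G$, let $\mathrm{uncut}(G)$ be the least number of edges whose removal makes $G$ bipartite. Our negative results assume the following.

**(MU)** No polynomial time algorithm estimates $\mathrm{uncut}(G)$ within a constant factor.

The preprint [21] proves that, for every fixed $C>1$, approximating Min-UnCut within a factor $C$ is NP-hard on simple unweighted graphs. Read in the usual way, as a statement about the optimal value, this makes (MU) equivalent to P ≠ NP. The same equivalence follows from the Unique Games Conjecture [22]. Our reductions themselves are unconditional.

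## III. Duality

### A. Computing the dual

*Theorem 1:* The value $\mathrm{DUAL}$ has an FPTAS on the class of all networks. Suppose further that $\mathcal N$ has zero gap, and so does every network obtained from it by lowering masks. Then an allocation of value at least $(1-\epsilon)\mathrm{OPT}(\mathcal N)$ can be found in time polynomial in the input length and $1/\epsilon$.

Each term of (2) depends on the interferers only through running sums. The local views can therefore be represented by paths in a small graph, and consistent families by a linear program over flows. The proof is in Appendix A.

### B. Splitting the users closes the gap

In [1], the gap of the tone-wise dual is closed by dividing the band ever more finely. The next theorem is the analogue for users.

*Theorem 2:* Every splitting $\mathcal N'$ of $\mathcal N$ satisfies

$$\mathrm{OPT}(\mathcal N)\le\mathrm{OPT}(\mathcal N')\le\mathrm{DUAL}(\mathcal N')\le\mathrm{DUAL}(\mathcal N).$$

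Moreover, $\mathrm{DUAL}(\mathcal N)$ is the supremum of $\mathrm{OPT}(\mathcal N')$ over the networks $\mathcal N'$ obtained from $\mathcal N$ by repeated 2-lifts.

It is not difficult to realize a consistent family on some lift. The point of the theorem is that 2-lifts suffice. This rests on a labeling of a binary tree on which tree automorphisms imitate every permutation of the labels. The details are in Appendix B.

*Corollary 1:* If $\mathcal N$ has zero gap, then so do all its splittings. If $\mathcal N$ has a positive gap, then it has a lift $\mathcal N_1$ with a 2-lift $\mathcal N_2$ such that $\mathrm{OPT}(\mathcal N_2)>\mathrm{OPT}(\mathcal N_1)$.

*Example:* Let $N=1$ and take $H_2$ or $H_3$. The objective is concave in the logarithms of the powers [1, Theorems 4 and 5]. In a 2-lift we may therefore give both copies of each user the geometric mean of their powers, with no loss. So 2-lifts never help, and the gap is zero.

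## IV. Complexity Analysis

### A. Networks with a positive gap

*Theorem 3:* Assume (MU). If $\mathcal N$ is any fixed network with a positive gap, then $\mathrm{OPT}$ has no FPTAS on the splittings of $\mathcal N$.

By Corollary 1, the gap yields a network with two interchangeable halves that must behave differently at every optimum. This resembles an edge of a cut problem. However, the optimal set may be connected, in which case a solution can pass gradually from one side of the cut to the other. The following lemma removes this obstacle.

*Lemma 2:* Let $X$ be a compact metric space. Let $h:X\times X\to\mathbb R$ be continuous and symmetric, with $\max_xh(x,x)<\max_{x,y}h(x,y)$. For a loopless multigraph $G$, put

$$Q(G)=\max_{x\in X^{V(G)}}\sum_{uv\in E(G)}h(x_u,x_v).$$

Then there are constants $C_1,C_2>0$ and a polynomial time map $T$ from graphs to loopless multigraphs such that, for every graph $G$,

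$$C_1\,\mathrm{uncut}(G)\ \le\ |E(G)|\,Q(T(K_2))-Q(T(G))\ \le\ C_2\,\mathrm{uncut}(G).\tag{3}$$

Here $K_2$ denotes a single edge.

The idea is as follows. If every odd cycle loses a fixed amount of value, a solution can be rounded to a cut. Otherwise we take a cheap odd cycle as the new edge gadget and repeat. Each repetition raises the chromatic number of the gadget, while compactness bounds that number, so the process stops. We prove Lemma 2 in Appendix C and Theorem 3 in Appendix D.

### B. The dichotomy

*Theorem 4:* Assume (MU), and fix one of the utilities $H_1,H_2,H_3$. Let $\mathcal C$ be a class of networks closed under splitting. Then $\mathrm{OPT}$ has an FPTAS on $\mathcal C$ if and only if every network in $\mathcal C$ has zero gap. The zero-gap networks form the unique largest splitting-closed class with an FPTAS.

*Proof.* Sufficiency is Theorem 1, and necessity is Theorem 3. The zero-gap networks are closed under splitting by Corollary 1. ■

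To prove that such a class is hard, it is now enough to exhibit one member that a splitting improves. As an illustration, fix rational numbers $S,a>0$. Let $\mathcal R(N,S,a)$ consist of the $N$-tone networks with unit weights, unit noise, budgets $S$ and masks $NS$, in which every user emits and receives total crosstalk $a$ on each tone. Put $c=1+S/(1+aS)$.

*Corollary 2:* If $c^2\ge1+S$, that is, if $a\le\sqrt{1+S}/S$, then full power maximizes the sum-rate throughout $\mathcal R(1,S,a)$. Under (MU), there is no FPTAS on $\mathcal R(N,S,a)$ when $c^2<1+NS$, either for $N=1$ with $H_1$ or for $N=2$ with any of $H_1,H_2,H_3$.

*Proof.* Let $c^2\ge1+S$ and $\kappa=(c-1)/S$. We claim that

$$\Big(1+\frac{s}{1+ay}\Big)(1+\kappa y)\le c\,(1+\kappa s),\qquad 0\le s,y\le S .$$

Both sides are affine in $s$, and the case $s=0$ is clear. For $s=S$, the left side is nondecreasing in $y$ if $\kappa\ge a$, and convex in $y$ otherwise. Its endpoint values are $1+S$ and $c^2$, which proves the claim. By Lemma 1, the tariffs $\lambda_{kj}(y)=(\alpha_{kj}/a)\ln(1+\kappa y)$ give $\mathrm{DUAL}\le\ln c$. Full power attains this value.

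For the second statement, take $K$ users with all crosstalk coefficients equal to $a/(K-1)$. On a tone with mean power $\bar s$, each user hears interference at least $a\bar s-O(1/K)$. By concavity, the mean rate on that tone is at most $\ln(1+\bar s/(1+a\bar s))+O(1/K)$. This bound is concave and increasing in $\bar s$, so $\mathrm{OPT}\le\ln c+O(1/K)$ for all three utilities.

Now take the 2-lift in which every link joins the two halves. For $N=1$, silence one half. For $N=2$, give one tone to each half. The resulting value is $\frac12\ln(1+NS)>\ln c$, so the gap is positive for large $K$. ■

The table summarizes these cases. Its negative entries assume (MU).

| Class | Utility | Gap | Social optimum |
|---|---|---|---|
| $N=1$ | $H_2,H_3$ | always zero | FPTAS |
| $\mathcal R(1,S,a)$, $c^2\ge1+S$ | $H_1$ | always zero | full power |
| $\mathcal R(1,S,a)$, $c^2<1+S$ | $H_1$ | sometimes positive | no FPTAS |
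| $\mathcal R(2,S,a)$, $c^2<1+2S$ | $H_1,H_2,H_3$ | sometimes positive | no FPTAS |
| Any splitting-closed class | $H_1,H_2,H_3$ | always zero | FPTAS |
| Any splitting-closed class | $H_1,H_2,H_3$ | sometimes positive | no FPTAS |

### C. General nonconvex objectives

When terms may be combined freely, no property of the rate formula is needed. Let $X=[0,1]^d$. Let $\Gamma$ be a finite set of Lipschitz functions $f:X^{r_f}\to\mathbb R$, each computable within $\epsilon$ at rational points in time polynomial in the input length and $1/\epsilon$.

An *instance* asks for the maximum of an average of terms $f_i(x_{v(i,1)},\dots,x_{v(i,r_i)})$, with $f_i\in\Gamma$ and all $x_v\in X$. Its *dual* is the infimum of the average over $i$ of

$$\sup_y\Big[f_i(y)+\sum_l\lambda_{il}(y_l)\Big].$$

The infimum runs over bounded functions $\lambda_{il}:X\to\mathbb R$ satisfying $\sum_{(i,l):\,v(i,l)=v}\lambda_{il}=0$ for every variable $v$.

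*Theorem 5:* Assume (MU). The optimal values of the instances over $\Gamma$ can be estimated within additive error $\epsilon$, in time polynomial in the instance size and $1/\epsilon$, if and only if every instance has zero duality gap.

The proof is in Appendix E.

## V. Discussions

Within classes closed under splitting, and under (MU), the search for new tractable cases of spectrum management is exactly a search for tariffs. A change of variables or a stronger relaxation may give a faster algorithm. It cannot give an FPTAS on such a class if the tariff dual fails there. Further progress must either settle for weaker guarantees or use structure that splitting destroys, such as geometry or a small number of users.

Some questions remain open. We have not treated the min-rate utility or the continuous formulation of [1]. Theorem 3 excludes an FPTAS, but not a scheme whose running time is polynomial only for each fixed $\epsilon$. Finally, Theorem 4 concerns the optimal value. We recover an allocation only when the gap also stays zero as masks are lowered.

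## Appendix A: Proof of Theorem 1

Fix a rational $\delta\in(0,1/4)$ and put

$$\tau=\delta\min_{k,n}\Big\{B_k^n,\ P_k,\ \frac{\sigma_k^n}{1+\sum_j\alpha_{kj}^n}\Big\}.$$

The *grid* is $\{\tau(1+\delta)^i:i\ge0\}$. A *grid view* of user $k$ is a local view with all entries on the grid and with $\frac1N\sum_ns^n\le(1-\delta)P_k$. Let $V_\delta$ be the largest value of a consistent family supported on grid views. We first show that

$$(1-4\delta)\,\mathrm{DUAL}\le V_\delta\le\mathrm{DUAL}.\tag{4}$$

The upper bound was noted in Section II. For the lower bound, let $r(p)$ be the largest grid point not exceeding $\max\{(1-2\delta)p,\tau\}$. Applied entrywise, $r$ maps local views to grid views. It multiplies each signal by at least $(1-2\delta)/(1+\delta)$, and each noise-plus-interference by at most $1+\delta$. Hence it multiplies each rate by at least $\theta=1-4\delta$.

The number $wU(V_\delta)$ is the value of a feasible finite linear program. By linear programming duality, it equals (2), with the suprema restricted to grid views, for some tariffs $\hat\lambda$ defined on the grid. Set $\lambda=(\hat\lambda\circ r)/c_\theta$. Then (1) gives

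$$c_\theta L(\lambda)+wd_\theta\le wU(V_\delta),$$

which proves (4).

**A small linear program.** For each user $k$, build a layered acyclic graph. For $n=1,\dots,N$ in turn, a path chooses $s^n$ and then each $y_j^n$, from the grid points below the relevant mask. A node records its layer, the current $s^n$, and three running totals:

1. the noise plus interference on the current tone, rounded up after each addition to a power of $1+\delta/K$;
2. the rate so far, rounded down after each tone to a power of $1+\delta/N$, with logarithms evaluated from below to relative error $\delta$;
3. the power so far, rounded up after each tone to a multiple of $\delta P_k$.

Delete the nodes whose power total exceeds $NP_k$. All nonzero totals have polynomially bounded logarithms, so the graph has polynomial size. Every complete path describes a local view, and every grid view occurs. The final rate total $\hat u$ of a path satisfies $(1-O(\delta))u_k\le\hat u\le u_k$.

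Send a unit flow through each graph. For every grid point $p$, require the flow choosing $y_j^n=p$ in graph $k$ to equal the flow choosing $s^n=p$ in graph $j$. Maximize $\sum_kw_k\mathbb E\,U(\hat u)$, which is linear in the flows.

Flows decompose into paths, so each feasible solution gives a consistent family. Conversely, each consistent family on grid views gives a feasible solution. After dividing by $w$ and applying $U^{-1}$, the optimum thus lies between $(1-O(\delta))V_\delta$ and $\mathrm{DUAL}$. By (4), this is an FPTAS.

**Finding an allocation.** A *move* divides one mask that exceeds $\tau$ by $1+\delta$. At most $J$ successive moves are possible, for a polynomially bounded $J\ge1$. By assumption, we can estimate the optimum of every network that arises, from below and within a factor $1-\beta$, where $\beta=\delta/J$.

Accept any move whose new estimate is at least $1-\beta$ times the current estimate, and stop when there is none. The final optimum is at least $(1-\beta)^{J+1}\mathrm{OPT}\ge(1-2\delta)\mathrm{OPT}$.

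A move that leaves the optimum unchanged is always accepted. So if $s$ is optimal for the final masks $B$, then $s_k^n>B_k^n/(1+\delta)$ whenever $B_k^n>\tau$. The allocation $s'=(1-2\delta)B$ therefore satisfies

$$(1-2\delta)s\le s'\le(1-\delta)s+\tau$$

entrywise. It is feasible, and each of its rates is at least $1-3\delta$ times the corresponding rate under $s$. ■

## Appendix B: Proof of Theorem 2

Only the last of the three inequalities needs proof. Given tariffs $\lambda$ for $\mathcal N$, use the tariffs $W_{kj}^n(v,v')\lambda_{kj}^n$ in $\mathcal N'$, with zero tariffs between copies of the same user. The columns of $W_{ik}^n$ sum to one, so user $(k,v)$ pays what user $k$ paid.

Given a local view of $(k,v)$, choose one copy $v'$ for each pair $(j,n)$, independently and with probability $W_{kj}^n(v,v')$. This produces a random local view of $k$. Its mean interference and mean income are those of the given view. By Lemma 1 and Jensen's inequality, the term of $(k,v)$ in (2) is at most the term of $k$. This proves the inequality.

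For the second assertion we need a combinatorial fact. A *word* of depth $d$ is a map $x:\{0,1\}^d\to\{1,\dots,m\}$, viewed as a labeling of the leaves of a rooted binary tree. For words of equal depth, let $\rho(x,y)$ be the least fraction of leaves $t$ with $x(\gamma t)\ne y(t)$, over all automorphisms $\gamma$ of the tree. This is a pseudometric.

Call $x$ *$\epsilon$-symmetric* if $\rho(x,\pi x)\le\epsilon$ for every permutation $\pi$ of the labels. Taking $\pi$ to be a transposition shows that all label frequencies of such a word are within $\epsilon$ of $1/m$.

*Lemma 3:* For every $m$ and every $\epsilon>0$, there is an $\epsilon$-symmetric word.

*Proof.* For $m=1$ any word will do, and for $m=2$ take the depth-one word $(1,2)$. Let $m\ge3$. By induction, choose a $\beta$-symmetric word $b$ on $m-1$ labels, with $\beta$ to be fixed below.

For words $x_1,\dots,x_{m-1}$ of equal depth, let $b[x_1,\dots,x_{m-1}]$ be the word obtained by attaching $x_l$ below each leaf of $b$ labeled $l$. This operation has two properties.

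(a) Reordering the arguments moves the word by at most $\beta$. To see this, apply an automorphism of the top tree.

(b) Replacing each $x_l$ by $y_l$ moves the word by at most $\sum_lf_l\,\rho(x_l,y_l)$, where $f_l\le\frac12+\beta$ is the frequency of $l$ in $b$. To see this, apply automorphisms of the attached trees.

Let $x_i^0$ be the depth-zero word with label $i$, and define

$$x_i^{t+1}=b\big[(x_j^t)_{j\ne i}\big],\qquad i=1,\dots,m.$$

After reordering, the argument lists for $i$ and $j$ differ in one position. Hence $D_t=\max_{i,j}\rho(x_i^t,x_j^t)$ satisfies $D_{t+1}\le D_t/2+2\beta$, and so $D_t\le2^{-t}+4\beta$.

Next let $E_t=\max_{\pi,i}\rho(\pi x_i^t,x_{\pi(i)}^t)$. Then $E_0=0$, and (a) and (b) give $E_{t+1}\le E_t+\beta$. It follows that

$$\rho(x_1^t,\pi x_1^t)\le2^{-t}+(t+4)\beta .$$

Choose $t$ large and then $\beta$ small. ■

By (4), it suffices to approach $V_\delta$ by repeated 2-lifts. The linear program defining $V_\delta$ has rational constraints. So it has an optimal family whose probabilities are all multiples of some $1/m$.

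List the views of user $k$, with repetition, as $(s_k(l),y_k(l))$ for $l=1,\dots,m$. Consistency gives permutations $\pi_{kj}^n$ such that

$$y_{kj}^n(l)=s_j^n\big(\pi_{kj}^n(l)\big).$$

Take an $\epsilon$-symmetric word $x$ of some depth $d$. Choose tree automorphisms $\gamma_{kj}^n$ with $x(\gamma_{kj}^nt)=\pi_{kj}^n(x(t))$ for all but a fraction $\epsilon$ of the leaves $t$.

Form the $2^d$-lift in which user $(k,t)$ hears user $(j,\gamma_{kj}^nt)$ on tone $n$. Give $(k,t)$ the spectrum $s_k(x(t))$. For all but a fraction $KN\epsilon$ of the leaves, user $(k,t)$ then has exactly the view numbered $x(t)$. All powers are at least $\tau$, so all utilities are bounded independently of $\epsilon$. The value of this allocation therefore tends to $V_\delta$ as $\epsilon\to0$.

Finally, restrict the automorphisms to the levels $0,1,\dots,d$ of the tree. This gives a sequence of lifts that starts at $\mathcal N$, in which each network is a 2-lift of the previous one. ■

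## Appendix C: Proof of Lemma 2

For $r\ge1$, the generalized Mycielskian $M_r(G)$ has the vertices $V(G)\times\{1,\dots,r\}$ and one further vertex $*$. Each edge $uv$ of $G$ contributes, with multiplicity, the following edges:

- $(u,1)(v,1)$;
- $(u,l)(v,l+1)$ and $(v,l)(u,l+1)$ for $1\le l<r$;
- $(u,r)*$ and $(v,r)*$.

In particular, $M_r(K_2)$ is a cycle of length $2r+1$. We use Stiebitz's theorem [19, Section 5.9]: *a graph obtained from $K_2$ by $i$ such operations, with arbitrary parameters $r$, has chromatic number at least $i+2$.*

**Choosing the gadget.** We define $T_0(G)=G$ and $T_{i+1}(G)=T_i(M_{r_{i+1}}(G))$, with the $r_i$ chosen below. By induction, $T_i(G)$ has vertex set $A_i\sqcup(V(G)\times A_i')$ for fixed finite sets $A_i,A_i'$. Its edges form one copy of $T_i(K_2)$ for each edge $uv$ of $G$. That copy lies on $A_i\sqcup(\{u,v\}\times A_i')$ and is symmetric in $u$ and $v$.

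For $z\in X^{A_i}$ and $x,y\in X^{A_i'}$, let $e_i(z;x,y)$ be $Q(T_i(K_2))$ minus the value of the assignment $(z,x,y)$. This function is continuous, is symmetric in $x,y$, and has minimum zero. For $T=T_i$, the middle expression in (3) equals

$$\min_{z,(x_v)}\ \sum_{uv\in E(G)}e_i(z;x_u,x_v).\tag{5}$$

Put $\gamma=\min_xe_0(x,x)>0$ and $\epsilon_i=2^{-i-1}\gamma$. Call an edge *cheap* under an assignment if its endpoint values satisfy $e_0<\gamma/2$. We maintain the following property, which holds for $i=0$:

$$e_i(z;x,y)<\epsilon_i\ \Longrightarrow\ \text{every edge of }T_i(K_2)\text{ is cheap}.\tag{6}$$

Suppose that, for some $r\ge1$, some $z$ and some cyclic sequence $x_1,\dots,x_{2r+1}$,

$$\sum_{l=1}^{2r+1}e_i(z;x_l,x_{l+1})<\epsilon_i/2 .\tag{7}$$

Then set $r_{i+1}=r$. The graph $T_{i+1}(K_2)$ is $T_i$ applied to a cycle of length $2r+1$. Hence $e_{i+1}$ is the sum in (7) minus its minimum. If $e_{i+1}<\epsilon_{i+1}$, that sum is less than $\epsilon_i$, and so is each of its terms. Thus (6) holds at level $i+1$.

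By compactness, $X$ can be partitioned into finitely many sets, say $q$, such that $e_0>\gamma/2$ on every pair of points from one set. By (6), a minimizer of $e_i$ then gives a proper $q$-coloring of $T_i(K_2)$. Stiebitz's theorem forces $i+2\le q$.

The construction therefore reaches a level $i$ at which (7) has no solution. Fix this level, and put $T=T_i$, $Y=X^{A_i'}$ and $\gamma'=\epsilon_i/6$. For every $z$, each closed walk of odd length in $Y$ has total $e_i$-cost at least $\gamma'$. For a walk of length one, this follows by traversing it three times.

**Upper bound.** Take a zero $(z,x,y)$ of $e_i$, and assign $x$ and $y$ to the two sides of a maximum cut. Then (5) is at most $(\max e_i)\,\mathrm{uncut}(G)$.

**Lower bound.** We round by growing balls of random radius. Put $\theta=\gamma'/9$. By uniform continuity, partition $Y$ into $q'$ pieces such that moving $x$ within a piece changes $e_i(z;x,y)$ by at most $\theta$, for all $z$ and $y$. The number $q'$ does not depend on $G$.

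Fix an assignment in (5) and write $e=e_i(z;\cdot,\cdot)$. Define a pseudometric $d$ on $Y\times\{+,-\}$ as follows. The distance between two signed points is the infimal cost of a walk between them, of even length if the signs agree and of odd length otherwise. Write $-p$ for the point $p$ with its sign reversed, and put $p_v=(x_v,+)$. Sign reversal is an isometry, and

$$d(p,-p)\ge\gamma',\qquad d(p_u,-p_v)\le e(x_u,x_v).$$

Call an edge of $G$ *light* if its cost is at most $\theta$. Call a vertex *good* if it meets a light edge. For each piece that contains $x_v$ for some good $v$, choose one such $p_v$ as a center. List the centers as $o_1,o_2,\dots$.

Every good vertex $v$ has $p_v$ within distance $3\theta$ of the center of its piece. Indeed, walk along a light edge at $v$, at cost at most $\theta$, and then to the center, at cost at most $2\theta$.

Choose $R$ uniformly from $[3\theta,4\theta]$. The closed balls of radius $R$ about $o_l$ and $-o_l$ are disjoint, because $8\theta<\gamma'$. For a point $p$, find the first $l$ such that one of these two balls contains $p$, and let $f(p)$ be the sign of that ball. Then $f(\pm p_v)$ is defined for all good $v$, and $f(-p)=-f(p)$. Cut $G$ according to the signs $f(p_v)$, placing the other vertices arbitrarily.

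A light edge $uv$ is cut unless one of the at most $2q'$ balls contains exactly one of $p_u$ and $-p_v$. This has probability at most $2q'e(x_u,x_v)/\theta$. For an edge that is not light, the same bound exceeds one. Summing over the edges shows that (5) is at least $\frac{\theta}{2q'}\mathrm{uncut}(G)$. ■

## Appendix D: Proof of Theorem 3

Take $\mathcal N_1$ and $\mathcal N_2$ from Corollary 1. All constants below depend only on these two networks.

Let $\mathcal S$ be the polytope of allocations for $\mathcal N_2$. Let $F(z)$ be the sum of the weighted utilities of its users, with maximum $F^*$ and compact set of maximizers $Z$. Let $\bar z$ be the allocation obtained from $z$ by exchanging the spectra of the two copies of each user. Then $F(\bar z)=F(z)$, so this exchange preserves $Z$.

**A pair interaction.** In the 2-lift, each matrix $W_{kj}^n$ is either the identity or the swap. Call the links of the second kind *crossing*. Let $\Phi(z,z')$ be the weighted utility sum when the users transmit $z$, except that each crossing link carries the power that $z'$ assigns to its source.

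Clearly $\Phi(z,z)=F(z)$. On the other hand, $\Phi(z,\bar z)$ is the objective of two separate copies of $\mathcal N_1$. Since $\mathrm{OPT}(\mathcal N_1)<\mathrm{OPT}(\mathcal N_2)$, there is $g>0$ such that

$$\Phi(z,\bar z)\le F^*-g\qquad\text{for all }z\in\mathcal S.\tag{8}$$

Let $\mathcal S'=\{z\in\mathcal S:F(z)\ge F^*-1\}$. This set is compact. For $H_2$ and $H_3$, all rates are positive on it. In every case, $\Phi$ is therefore analytic on a neighborhood of $\mathcal S'\times\mathcal S$. With $\nabla_2$ denoting the gradient in the second argument, define

$$\ell(z,z')=\nabla_2\Phi(z,z)\cdot(z'-z),\qquad h(a,b)=\ell(a,\bar b)+\ell(b,\bar a)\quad(a,b\in Z).$$

The function $h$ is continuous and symmetric, and $h(a,\bar a)=0$. By Lemma 1, $\Phi(a,\cdot)$ is convex. Hence (8) gives

$$h(a,a)=2\ell(a,\bar a)\le2\big(\Phi(a,\bar a)-F^*\big)\le-2g .$$

Thus Lemma 2 applies with $X=Z$. Let $Q$ be the corresponding function.

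**Realizing $Q$ by a splitting.** Let $G'$ be a loopless multigraph with vertex set $V$, adjacency matrix $A$ and $m\ge1$ edges. Let $\eta>0$ be rational, with $t=\eta m\le1$.

Place a copy of $\mathcal N_2$ at each vertex. The users are now $(k,i,v)$, where $k$ is a user of $\mathcal N_1$, $i\in\{0,1\}$ and $v\in V$. Leave the non-crossing links unchanged. On a crossing link from $j$ to $k$, let user $(k,i,v)$ receive

- a fraction $1-\eta\deg(v)$ of the crosstalk coefficient from $(j,1-i,v)$, and
- a fraction $\eta A_{uv}$ of it from $(j,i,u)$, for each $u\in V$.

These fractions form a symmetric stochastic matrix. The result is thus a splitting of $\mathcal N_1$, and hence of $\mathcal N$. Its weighted utility sum is

$$\Psi(z)=\sum_{v\in V}\Phi\Big(z_v,\ z_v+\eta\sum_uA_{uv}(\bar z_u-z_v)\Big).$$

We use the Łojasiewicz inequality [23, Theorem 6.4]: *if two continuous subanalytic functions on a compact subanalytic set have the same zeros, then some power of the absolute value of either is bounded by a constant times the absolute value of the other.* It gives a constant $C$ and an integer $p\ge1$ such that

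$$\mathrm{dist}(z,Z)^p\le C\,(F^*-F(z)),\qquad z\in\mathcal S'.\tag{9}$$

We claim that, whenever $t$ is below a fixed positive constant,

$$\max\Psi=|V|F^*+\eta\,Q(G')+O\big(t^{1+1/p}\big).\tag{10}$$

Write $t_v=\eta\deg(v)$, so that $t_v\le t$ and $\sum_vt_v=2t$. If every $z_v$ lies in $\mathcal S'$, Taylor's theorem gives

$$\Psi(z)=\sum_vF(z_v)+\eta\sum_{u,v}A_{uv}\,\ell(z_v,\bar z_u)+O(t^2).\tag{11}$$

Taking an optimal assignment for $Q(G')$ proves the lower bound in (10). In particular, $\max\Psi\ge|V|F^*-O(t)$.

Now let $z$ maximize $\Psi$. The noise powers are positive, so the rerouting multiplies each rate in copy $v$ by at most $1+O(t_v)$. By (1), for small $t$ the contribution of copy $v$ to $\Psi$ is at most

$$F^*+O(t_v)-\tfrac12\big(F^*-F(z_v)\big).$$

Summing over $v$ and comparing with the lower bound gives $\sum_v(F^*-F(z_v))=O(t)$.

Hence every $z_v$ lies in $\mathcal S'$. By (9), it is within $O(t^{1/p})$ of a point $a_v\in Z$. The function $\ell$ is Lipschitz on $\mathcal S'\times\mathcal S$. Replacing each $z_v$ by $a_v$ in the second term of (11) therefore changes that term by $O(t^{1+1/p})$, and makes it at most $\eta Q(G')$. The first term is at most $|V|F^*$. This proves (10).

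**The reduction.** Suppose that $\mathrm{OPT}$ has an FPTAS on the splittings of $\mathcal N$. By Theorem 2, their optima lie in the fixed interval $[\mathrm{OPT}(\mathcal N),\mathrm{DUAL}(\mathcal N)]\subset(0,\infty)$, on which $U$ is Lipschitz. We can therefore estimate both $\max\Psi$ and $F^*$ to any inverse-polynomial additive error in polynomial time.

By (10),

$$Q(G')=\frac{\max\Psi-|V|F^*}{\eta}+O\big(m(\eta m)^{1/p}\big).$$

An inverse-polynomial choice of $\eta$ makes the error term smaller than any prescribed inverse polynomial. So $Q$ can also be estimated to inverse-polynomial accuracy.

Given a graph $G$, first test whether it is bipartite. If it is not, then $\mathrm{uncut}(G)\ge1$. Estimate the middle expression of (3) within $C_1/2$. This determines $\mathrm{uncut}(G)$ within a constant factor, contrary to (MU). ■

## Appendix E: Proof of Theorem 5

Take a grid of mesh $\delta$ in $X$. Consider the linear program that chooses a distribution on the grid for each variable, and a distribution on grid tuples for each term. The marginals must match, and the objective is the expected value of the average. Since $d$ and $\Gamma$ are fixed, this program has size polynomial in the instance and $1/\delta$.

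Its value is at most the dual, because the tariffs cancel in expectation. Composing its optimal multipliers with nearest-point rounding shows that the dual exceeds it by at most $O(\delta)$. The dual can therefore always be estimated in the stated time. This proves sufficiency.

Suppose that some instance has a positive gap. For small $\delta$, the linear program then has a rational solution whose value exceeds the true optimum. List $m$ values for each variable and $m$ tuples for each term, according to their probabilities. For each position $l$ of term $i$, a permutation $\pi_{il}$ matches the term's list to the list of the variable in that position.

Take an $\epsilon$-symmetric word from Lemma 3, together with tree automorphisms $\gamma_{il}$ that imitate the $\pi_{il}$. Create a variable $(v,t)$ and a term $(i,t)$ for every leaf $t$. Position $l$ of term $(i,t)$ reads the variable $(v(i,l),\gamma_{il}t)$. Assign to $(v,t)$ the entry of its list indexed by the label of $t$. As in Appendix B, the value of this assignment tends to that of the linear program as $\epsilon\to0$.

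Restricting the automorphisms to successive levels of the tree gives a sequence of instances, each doubling the previous one. For small $\epsilon$, one of these doublings strictly increases the optimum.

Let $h(x,y)$ be the objective of that doubled instance, where $x$ and $y$ are the assignments to its two copies of the variables. Then $h$ is continuous and symmetric on the square of a compact space. Also, $h(x,x)$ is the objective before doubling, so Lemma 2 applies.

For any loopless multigraph $G'$ with at least one edge, $Q(G')/|E(G')|$ is the optimal value of an instance over $\Gamma$ of size $O(|E(G')|)$. The assumed algorithm would thus estimate the middle expression of (3) within $C_1/2$ in polynomial time, contrary to (MU). ■
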